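# Norm-Based Generalization Bounds for Markov Chains from the Spectral Gap Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, the generalization error of kernel predictors and neural networks is controlled by the norms of the weights, whatever the dimension and the width. Known extensions of these rates to Markov chains rely on mixing in total variation, which can fail even when the spectral gap $\gamma$ is a constant. We prove that the spectral gap is enough. For norm-bounded linear predictors in a Hilbert space and any Lipschitz loss, the uniform deviation along $n$ steps is $O(1/\sqrt{\gamma n})$, which is optimal up to a universal constant. For norm-bounded networks of depth $D$, with arbitrary width and input dimension, it is $O(D^{3/2}\log(\gamma n)/\sqrt{\gamma n})$. Both bounds hold with high probability and allow non-reversible, non-stationary chains. The proofs use only a Bernstein inequality for one bounded function at a time, so they also cover geometrically strongly mixing sequences.

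## 1. Introduction

Let $Z_1,\dots,Z_n$ be a Markov chain on a standard Borel space $\mathcal Z$ with invariant distribution $\pi$, and let $\hat P=n^{-1}\sum_i\delta_{Z_i}$. Write $\mu f=\int f\,d\mu$. For a class $\mathcal F$ of loss functions, we study the uniform deviation

$$\Delta(\mathcal F)=\sup_{f\in\mathcal F}|\hat Pf-\pi f|. \tag{1.1}$$

Twice this quantity bounds the excess risk of empirical risk minimization. For independent data and a Lipschitz loss, (1.1) is $O(1/\sqrt n)$ for norm-bounded kernel predictors [4] and $O(\sqrt{D/n})$ for norm-bounded networks of depth $D$ [7]. Neither bound depends on the number of parameters. Both come from symmetrization and the Ledoux–Talagrand contraction inequality [11].

Dependence obstructs symmetrization. The usual remedy is to recover independence by coupling distant blocks, as in Yu [23] and Mohri and Rostamizadeh [15], or by regeneration, as in Bertail and Portier [5]. Truong's bounds for deep networks on Markov data also involve a mixing time [22]. A spectral gap supplies none of these conditions. Consider the chain $Z_{i+1}=\rho Z_i+\sqrt{1-\rho^2}\,\xi_i$ on $\mathbb R^{\mathbb N}$, with standard Gaussian noise and $0<\rho<1$. Its gap is $1-\rho$, yet its law after any number of steps from a point is singular to $\pi$.

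A spectral gap does give a Bernstein inequality for each fixed function [8, 18]. Alquier and Kengne [1] and Karagulyan and Alquier [9] turn such inequalities into PAC-Bayes bounds. For a Lipschitz loss, however, a Gaussian posterior of scale $b$ incurs a bias of order $b$ and a sampling error of order $1/(b\sqrt{\gamma n})$. This gives only $(\gamma n)^{-1/4}$ in (1.1). Bounds based on bracketing, such as those of Deb and Mukherjee [6], depend on the dimension for these classes. To our knowledge, it has been open whether the dimension-free rate $n^{-1/2}$ survives under a spectral gap alone, even for linear predictors.

We answer this question in three parts.

1. **A uniform bound that is stable under Lipschitz losses.** Theorem 1 bounds (1.1) by the Gaussian width of the class and the cost of a randomized description of its members. Composition with a 1-Lipschitz loss increases neither quantity, and no logarithmic factor appears.
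2. **The optimal rate for kernel predictors.** Theorem 2 gives the rate $1/\sqrt{\gamma n}$ and a matching lower bound. It also covers unbounded features and localized classes.
3. **Size-independent bounds for deep networks.** Theorem 3 shows that a convex hull followed by a contraction has an additive cost. Theorem 4 then recovers the bound of [7], with $n$ replaced by $\gamma n$, up to a factor $D\log(\gamma n)$.

Several ingredients are classical. Chaining with truncation goes back to work on bracketing [17, 2], and we use Talagrand's majorizing measure theorem [21]. Audibert and Bousquet [3] combined chaining with PAC-Bayes bounds for independent data. Our randomized descriptions are those of margin theory [10, 20], and Oliveira and Rico [16] used Gaussian smoothing to count large projections. Here the randomization serves only to count the sample points at which truncation occurs, so it introduces no bias.

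Section 2 introduces the sampling model and the classes of predictors. Section 3 proves the general bound and treats kernel predictors. Section 4 treats deep networks. Throughout, $C$ is a universal constant that may change between occurrences.

## 2. Learning from a Bernstein sample

The analysis uses a single property of the data. We allow $\hat P$ to be any finite nonnegative combination of random point masses.

**Assumption 1.** There are $m>0$ and $A\ge1$ such that every measurable $g:\mathcal Z\to[-1,1]$ satisfies

$$\mathbb E\exp\big(m(\hat Pg-\pi g-\pi g^2)\big)\le A. \tag{2.1}$$

The number $m$ is an effective sample size.

### 2.1 Applications

A *contraction* is a measurable map $\varphi:\mathcal Z\times\mathbb R\to\mathbb R$ that is 1-Lipschitz in its second argument and has $\varphi(z,0)=0$. Put

$$\varphi\circ\mathcal F=\{z\mapsto\varphi(z,f(z)):f\in\mathcal F\}.$$

The hinge, ramp, logistic and absolute losses become contractions after subtracting their value at the prediction $0$. This subtraction does not change excess risks. Let $\operatorname{aconv}\mathcal F$ be the set of finite sums $\sum_i c_if^i$ with $f^i\in\mathcal F$ and $\sum_i|c_i|\le1$.

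**Kernel predictors.** Let $x$ be a measurable map from $\mathcal Z$ to a separable Hilbert space. Unless stated otherwise, $\|x(z)\|\le1$. Define

$$\mathcal N_1=\{z\mapsto\langle w,x(z)\rangle:\|w\|\le1\}.$$

**Convex aggregation.** For measurable $h_1,\dots,h_q:\mathcal Z\to[-1,1]$, let $\mathcal C_q=\operatorname{aconv}\{h_1,\dots,h_q\}$. This class arises in boosting and in $\ell_1$-constrained prediction.

**Deep networks.** For 1-Lipschitz activations $\sigma_\ell$ with $\sigma_\ell(0)=0$, define

$$\mathcal N_{\ell+1}=\operatorname{aconv}(\sigma_\ell\circ\mathcal N_\ell).$$

For the ReLU activation $\sigma$, the class $\mathcal N_D$ contains every scalar-valued network $W_D\sigma(W_{D-1}\cdots\sigma(W_1x))$ with all $\|W_\ell\|_F\le1$, of any width. This follows by induction from

$$\sum_i c_i\sigma(\langle w_i,h\rangle)=\sum_{i:w_i\ne0} c_i\|w_i\|\,\sigma\big(\langle w_i/\|w_i\|,h\rangle\big)$$

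and the Cauchy–Schwarz inequality. Other norm bounds follow by rescaling.

### 2.2 Sampling schemes

A transition operator $P$ has *absolute spectral gap* $\gamma=1-\|P-\Pi\|_{L^2(\pi)\to L^2(\pi)}$, where $\Pi f=\pi f$.

**Lemma 1.** The empirical measure satisfies Assumption 1 in the following cases.

1. The data form a Markov chain with absolute spectral gap $\gamma>0$, and $Z_1\sim\nu$ with $d\nu/d\pi\in L^2(\pi)$. One can take $m=\gamma n/40$ and $A=\|d\nu/d\pi\|_{L^2(\pi)}$.
2. The data are stationary with strong mixing coefficients $\alpha(k)\le e^{-2ck}$, and $n\ge2$. One can take $m=c'n/\log^2n$ and $A=2$, where $c'>0$ depends only on $c>0$.

*Proof.* (1) Theorem 1.1 of [8] states that for a stationary chain, $|f|\le b$, $\pi f=0$ and $0\le t<\gamma/(5b)$,

$$\log\mathbb E e^{t\sum_i f(Z_i)}\le n\,\pi f^2\left(\frac{e^{tb}-1-tb}{b^2}+\frac{(1-\gamma)t^2}{\gamma-5bt}\right).$$

Take $f=g-\pi g$, $b=2$ and $t=\gamma/20$. The right side is at most $3nt^2\pi g^2/\gamma\le nt\,\pi g^2$. Thus $Y=\hat Pg-\pi g-\pi g^2$ satisfies $\mathbb E_\pi e^{2mY}\le1$. Changing the initial law by Cauchy–Schwarz, as in [12, 18], gives $\mathbb E_\nu e^{mY}\le A$.

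(2) Theorem 2 of [14] gives constants $C_1,C_2$, depending only on $c$, such that for centered $|f|\le2$ and $0<t<1/(2C_1\log^2n)$,

$$\log\mathbb E e^{t\sum_i f(Z_i)}\le\frac{C_2t^2(nv^2+4)}{1-2C_1t\log^2n},\qquad v^2=\pi f^2+2\sum_{k\ge1}|\operatorname{Cov}(f(Z_1),f(Z_{1+k}))|.$$

For $f=g-\pi g$, the $k$th covariance is at most $\min\{\pi g^2,4\alpha(k)\}$ in absolute value. Hence $nv^2=O_c(n\log n\cdot\pi g^2+1)$. With $t=c'/\log^2n$ and $c'$ small, the bound is at most $nt\,\pi g^2+\log2$. ∎

We use Assumption 1 through the standard PAC-Bayes inequality.

**Lemma 2.** Let Assumption 1 hold. Fix a jointly measurable family $g_\theta:\mathcal Z\to[-1,1]$, a distribution $Q$ on $\theta$, and $t>0$. With probability at least $1-Ae^{-t}$, all distributions $\rho$ satisfy

$$\mathbb E_{\theta\sim\rho}\big[\hat Pg_\theta-\pi g_\theta-\pi g_\theta^2\big]\le\frac{\mathrm{KL}(\rho\|Q)+t}{m}.$$

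In particular, for a fixed set $B$, we have $\hat P(B)\le2\pi(B)+t/m$ with this probability.

*Proof.* Let $Y_\theta$ be the bracketed quantity. By Fubini's theorem and Markov's inequality, $\int e^{mY_\theta}dQ\le e^t$ with the stated probability. The Donsker–Varadhan inequality gives $m\mathbb E_\rho Y_\theta\le \mathrm{KL}(\rho\|Q)+\log\int e^{mY_\theta}dQ$. ∎

## 3. Uniform convergence analysis

### 3.1 Assumptions

Let $(\xi_f)$ be the centered Gaussian process with $\mathbb E\xi_f\xi_h=\pi(fh)$. The *Gaussian width* $G(\mathcal F)$ is the supremum of $\mathbb E\max_f\xi_f$ over finite subclasses of $\mathcal F$.

The width alone cannot control (1.1), even for independent data. For example, indicators of finite sets have width zero when $\pi$ has no atoms. We therefore add a pointwise condition.

**Definition 1.** A class $\mathcal F$ has *$R$-sketches* if the following holds for all $a>0$ and $0<\beta\le1/2$. There are a jointly measurable family $(g_\theta)$, a distribution $Q$, and distributions $(\rho_f)_{f\in\mathcal F}$ such that

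$$\mathrm{KL}(\rho_f\|Q)\le\frac{R^2\log(1/\beta)}{a^2},\qquad \rho_f\{\theta:|g_\theta(z)-f(z)|>a\}\le\beta\quad\text{for every }z.$$

**Assumption 2.** The class $\mathcal F$ consists of measurable functions into $[-1,1]$. For some $R\ge1$, it has $R$-sketches and satisfies $G(\mathcal F)\le R$.

**Lemma 3.** If $\mathcal F$ satisfies Assumption 2 and $\varphi$ is a contraction, then $\varphi\circ\mathcal F$ satisfies it with the same $R$. The class $\mathcal N_1$ satisfies it with $R^2=2$, and $\mathcal C_q$ with $R^2=6\log(2q)$.

*Proof.* The Sudakov–Fernique inequality gives $G(\varphi\circ\mathcal F)\le G(\mathcal F)$. The functions $\varphi(z,g_\theta(z))$ are sketches for $\varphi\circ\mathcal F$.

For $\mathcal N_1$, the width is at most $(\pi\|x\|^2)^{1/2}\le1$. Embed the Hilbert space in $\ell^2$ and put $b^2=a^2/(2\log(2/\beta))$. Take

$$Q=\bigotimes_iN(0,b^2),\qquad \rho_w=\bigotimes_iN(w_i,b^2),\qquad g_\theta(z)=\sum_i\theta_ix_i(z),$$

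with $g_\theta(z)=0$ where the series diverges. Under $\rho_w$, the error at $z$ is a centered Gaussian of variance at most $b^2$. Its absolute value exceeds $a$ with probability at most $\beta$. Moreover, $\mathrm{KL}(\rho_w\|Q)\le1/(2b^2)\le2\log(1/\beta)/a^2$.

For $\mathcal C_q$, the width is at most $\sqrt{2\log(2q)}$. If $a\ge1$, use the sketch $0$. Otherwise, write $f$ as the mean of a distribution on $\{\pm h_i\}$ and average $k=\lceil2\log(2/\beta)/a^2\rceil$ independent draws. Hoeffding's inequality gives the required accuracy. For $Q$ uniform on $k$-tuples, the divergence is at most $k\log(2q)$, and $k\le6\log(1/\beta)/a^2$. ∎

### 3.2 Analysis of the sampling error

We state the main estimate first. Its proof rests on three lemmas that follow it. Lemma 4 splits each function into bounded increments and a remainder. Lemma 5 controls the increments, and Lemma 6 counts the sample points that contribute to the remainder.

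**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and set $S^2=R^2+\log(2A/\delta)$. With probability at least $1-\delta$,

$$\Delta(\mathcal F)\le C\left(\frac S{\sqrt m}+\frac{S^2}m\right).$$

The majorizing measure theorem [21, Theorem 2.10.1] provides a universal $C_0\ge1$ and sets $T_j\subset\mathcal F$, with $|T_j|\le2^{2^j}$, such that

$$\sum_{j\ge0}2^{j/2}\min_{h\in T_j}\|f-h\|_{L^2(\pi)}\le C_0G(\mathcal F)\qquad\text{for all }f\in\mathcal F. \tag{3.1}$$

Given $S\ge R\ge1$, let $j_0$ be the least integer with $2^{j_0/2}\ge C_0S$, and define

$$s=2^{j_0/2},\qquad \varepsilon=s/\sqrt m,\qquad \beta_j=2^j/m,\qquad J=\lfloor\log_2(m/2)\rfloor.$$

A *level* is an integer $j$ with $j_0<j\le J$. Lemmas 4–7 assume $J>j_0$. In that case,

$$m\ge4s^2,\qquad \tfrac14<\beta_J\le\tfrac12,\qquad \sum_{j>j_0}e^{-2\cdot2^j}\le2e^{-4s^2}. \tag{3.2}$$

*Proof of Theorem 1.* If $J\le j_0$, then $m<4s^2\le CS^2$. Lemma 2 gives $\hat P(\mathcal Z)\le2+S^2/m$ with probability at least $1-\delta$. Hence $\Delta(\mathcal F)\le3+S^2/m\le CS^2/m$.

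If $J>j_0$, the conclusions of Lemmas 5 and 6 hold together with probability at least $1-2Ae^{-s^2}\ge1-\delta$. Integrating (3.3) below, with $h=f$, gives

$$\hat P|f-Mf|\le3a_J+17\cdot68\sum_ja_j\beta_j\le C\varepsilon$$

for every $f$. Now (3.5) yields $\Delta(\mathcal F)\le C\varepsilon\le CS/\sqrt m$. ∎

The decomposition depends on $\pi$ but not on the sample.

**Lemma 4.** Let $\mathcal F$ be a $[-1,1]$-valued class with $G(\mathcal F)\le R$. To each $f\in\mathcal F$ and each level $j$, one can assign functions $f_j,v_j$ and a number $a_j>0$ with the following properties.

1. As $f$ varies, $(f_j,v_j,a_j)$ takes at most $\frac12e^{3\cdot2^j}$ values.
2. We have $\pi(f-f_j)^2\le a_j^2\beta_j$, $\ R^2\log(1/\beta_j)\le2^ja_j^2$, and $\sum_ja_j\beta_j\le C\varepsilon$.
3. We have $|v_j|\le1$ and $\pi v_j^2\le\beta_j$.
4. Put $Mf=4\sum_ja_jv_j$. Every $h:\mathcal Z\to[-1,1]$ satisfies, pointwise,

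$$|h-Mf|\le a_J+17\sum_ja_j\mathbf 1\{|h-f_j|>a_j\}. \tag{3.3}$$

In particular,

$$\pi|f-Mf|\le C\varepsilon. \tag{3.4}$$

*Proof.* Set $f_{j_0}=0$ and $e_{j_0}=s$. At each level $j$, let $f_j$ be a nearest point to $f$ in $T_j$. Let $e_j$ be the smallest integer power of $\sqrt2$ that is at least

$$\max\Big\{2^{j/2}\|f-f_j\|_{L^2(\pi)},\ s\sqrt{\beta_j\log(1/\beta_j)}\Big\}.$$

By (3.1), $e_j\le s$. Since the $\beta_j$ form a geometric sequence, (3.1) also gives $\sum_je_j\le Cs$. For $j_0\le j\le J$, define

$$\eta_j=\max_{j_0\le k\le J}2^{-|j-k|/2}e_k,\qquad a_j=\eta_j\sqrt m\,2^{-j}.$$

Then $\eta_j\ge e_j$ and $\sum_j\eta_j\le Cs$. Property (2) follows from $a_j^2\beta_j=\eta_j^22^{-j}$ and $a_j\beta_j=\eta_j/\sqrt m$. Also $\eta_{j_0}=s$, so $a_{j_0}\ge1$ and $\pi(f-f_{j_0})^2\le1=a_{j_0}^2\beta_{j_0}$.

Consecutive values of $\eta_j$ differ by a factor of at most $\sqrt2$. Therefore

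$$\sqrt2\le a_{j-1}/a_j\le2\sqrt2,\qquad a_{j-1}+a_j\le4a_j.$$

Define $v_j$ by clipping $(f_j-f_{j-1})/(4a_j)$ to $[-1,1]$. The triangle inequality in $L^2(\pi)$ gives (3).

The number $\eta_j$ is a power of $\sqrt2$ between $2^{-(j-j_0)/2}s$ and $s$, so it has at most $j+1$ possible values. The triple in (1) is determined by $(f_{j-1},f_j,\eta_j)$. It therefore has at most $(j+1)4^{2^j}\le\frac12e^{3\cdot2^j}$ values.

For (4), fix $z$ and note that $|h-f_{j_0}|\le a_{j_0}$. If $|h-f_j|\le a_j$ at all levels, no increment is clipped. Then $Mf=f_J$ at $z$, and the error is at most $a_J$. Otherwise, let $j$ be the first level at which the inequality fails. No increment before level $j$ is clipped, so

$$|h-Mf|\le|h-f_{j-1}|+4\sum_{k\ge j}a_k\le\left(2\sqrt2+\frac4{1-2^{-1/2}}\right)a_j\le17a_j.$$

Finally, (3.4) follows from (3.3), Chebyshev's inequality and $a_J\le4a_J\beta_J$. ∎

Fix such a decomposition for each class under consideration, and write

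$$r(\mathcal F)=\sup_{f\in\mathcal F}\hat P|f-Mf|.$$

**Lemma 5.** Let Assumption 1 hold and let $\mathcal F$ be as in Lemma 4. With probability at least $1-Ae^{-s^2}$, we have $\hat P(\mathcal Z)\le3$ and, for all $f$ and all levels $j$,

$$|\hat Pv_j-\pi v_j|\le6\beta_j,\qquad \hat Pv_j^2\le7\beta_j.$$

On this event,

$$\Delta(\mathcal F)\le C\varepsilon+r(\mathcal F). \tag{3.5}$$

*Proof.* Apply Lemma 2 to the constant $1$ with $t=m$. Apply it to every possible $v_j$, $-v_j$ and $v_j^2$ with $t=5\cdot2^j$. Lemma 4(3) gives the displayed bounds. By Lemma 4(1) and (3.2), the total failure probability is at most $4Ae^{-4s^2}\le Ae^{-s^2}$.

On this event, $|(\hat P-\pi)Mf|\le24\sum_ja_j\beta_j\le C\varepsilon$. Together with (3.4), this proves (3.5). ∎

The next lemma is the only place where sketches enter the argument.

**Lemma 6.** Let Assumptions 1 and 2 hold. With probability at least $1-Ae^{-s^2}$, all $f\in\mathcal F$ and all levels $j$ satisfy

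$$\hat P(|f-f_j|>a_j)\le68\beta_j.$$

*Proof.* Fix $j$ and a possible value $(h,a)$ of $(f_j,a_j)$. Take sketches with accuracy $a/3$ and failure probability $\beta_j$, and put $B_\theta=\{|g_\theta-h|>2a/3\}$. Apply Lemma 2 to $(\mathbf 1_{B_\theta})$ with $t=5\cdot2^j$. By (3.2), all these applications succeed with probability at least $1-Ae^{-s^2}$.

Let $f$ have $(f_j,a_j)=(h,a)$. Since $\beta_j\le1/2$, every $z$ satisfies

$$\tfrac12\mathbf 1\{|f-h|(z)>a\}\le\rho_f\{\theta:z\in B_\theta\}\le\beta_j+\mathbf 1\{|f-h|(z)>a/3\}.$$

Lemma 4(2) gives $\mathbb E_{\rho_f}\pi(B_\theta)\le10\beta_j$ and $\mathrm{KL}(\rho_f\|Q)\le9\cdot2^j$. Consequently,

$$\hat P(|f-h|>a)\le2\,\mathbb E_{\rho_f}\hat P(B_\theta)\le2(20+9+5)\beta_j.\qquad∎$$

### 3.3 Optimal rates for kernel predictors

**Theorem 2.** Let the chain and $A$ be as in Lemma 1(1), and let $\varphi$ be a contraction.

1. Each of the following holds with probability at least $1-\delta$:

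$$\Delta(\varphi\circ\mathcal N_1)\le C\sqrt{\frac{\log(2A/\delta)}{\gamma n}},\qquad \Delta(\varphi\circ\mathcal C_q)\le C\sqrt{\frac{\log(2qA/\delta)}{\gamma n}}.$$

2. If the chain is stationary, then even for unbounded $x$,

$$\mathbb E\Delta(\varphi\circ\mathcal N_1)\le\frac{C\Lambda}{\sqrt{\gamma n}},\qquad \Lambda=\int_0^\infty\sqrt{\pi(\|x\|>u)}\,du.$$

3. Suppose the chain is stationary and $\|x\|\le1$. Let $\lambda_i$ be the eigenvalues of $\Sigma=\pi(x\otimes x)\neq0$. For $b>0$, put $\psi^2=\sum_i\min\{\lambda_i,b^2\}$. Then

$$\mathbb E\Delta\big(\varphi\circ\{f\in\mathcal N_1:\pi f^2\le b^2\}\big)\le C\psi\sqrt{\frac{\log(e/\psi)}{\gamma n}}.$$

4. For every $\gamma\in(0,1]$, there are a stationary reversible chain with gap $\gamma$ and a feature map with $\|x\|\le1$ such that $\mathbb E\Delta(\mathcal N_1)\ge(2+2\gamma n)^{-1/2}$ for all $n$.

The integral $\Lambda$ is finite whenever $\|x\|$ has a moment of order greater than two. Part (3) matches the local kernel complexity for independent data [13], up to the displayed logarithm.

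*Proof.* (1) Combine Lemmas 1 and 3 with Theorem 1. Since $\Delta\le2$, the term $S^2/m$ can be absorbed into $S/\sqrt m$.

(2) For $i\in\mathbb Z$, let $E_i=\{2^{i-1}<\|x\|\le2^i\}$ and $p_i=\pi(E_i)$, omitting null sets. The restrictions of $\hat P/p_i$ and $\pi/p_i$ to $E_i$ satisfy Assumption 1 with effective size $mp_i$ and $A=1$.

Let $\Delta_i$ be the deviation for this pair of measures, the features $2^{-i}x$, and the contraction $2^{-i}\varphi(z,2^iu)$. If $mp_i\ge1$, integrating Theorem 1 over $\delta$ gives $\mathbb E\Delta_i\le C/\sqrt{mp_i}$. If $mp_i<1$, the same bound follows from $\mathbb E\Delta_i\le2$. Hence

$$\mathbb E\Delta(\varphi\circ\mathcal N_1)\le\sum_i2^ip_i\,\mathbb E\Delta_i\le\frac C{\sqrt m}\sum_i2^i\sqrt{p_i},$$

and the last sum is at most $4\Lambda$.

(3) Write $\langle w,x\rangle=\langle\tilde w,\tilde x\rangle$, where $\tilde w=(I+\Sigma/b^2)^{1/2}w$ and $\tilde x=(I+\Sigma/b^2)^{-1/2}x$. On the localized class, $\|\tilde w\|^2\le2$. Also $\|\tilde x\|\le1$ and $\pi\|\tilde x\|^2\le\psi^2\le1$. Split the integral for $\tilde x$ at $u=\psi$ and apply Cauchy–Schwarz on $[\psi,1]$. This gives $\Lambda\le\psi+\psi\sqrt{\log(1/\psi)}$, and (2) applies after rescaling.

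(4) Let $\pi$ be uniform on $\{-1,1\}$, let $x(z)=z$, and let $P=(1-\gamma)I+\gamma\Pi$. The resampling times divide the path into $K$ blocks with independent signs, where $\mathbb EK\le1+\gamma n$. The squared block lengths sum to at least $n^2/K$. Khintchine's and Jensen's inequalities give $\mathbb E|\hat Px|\ge\mathbb E(2K)^{-1/2}\ge(2+2\gamma n)^{-1/2}$. ∎

## 4. Passing through hidden layers

Sketches pass through contractions, but their biases need not cancel in a convex combination. For hidden layers we therefore propagate the remainder $r(\mathcal F)$. Each layer receives a fresh decomposition from Lemma 4, and the old remainder enters the new one with coefficient exactly one. This prevents losses from multiplying with depth.

**Assumption 3.** The class $\mathcal F_0$ satisfies Assumption 2. For $1\le\ell\le L$, there is a contraction $\varphi_\ell$ with $\mathcal F_\ell\subset\varphi_\ell\circ\operatorname{aconv}\mathcal F_{\ell-1}$, and $G(\mathcal F_\ell)\le R$.

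All these classes are $[-1,1]$-valued. Their widths depend only on $\pi$, so they can be bounded using independent data.

### 4.1 A contraction inequality for the remainder

The proof below uses a Poisson form of Maurey's sampling argument [19].

**Lemma 7.** Let Assumption 1 hold. Let $\mathcal F$ and $\mathcal F'\subset\varphi\circ\operatorname{aconv}\mathcal F$ be $[-1,1]$-valued classes of width at most $R$, where $\varphi$ is a contraction. Outside an event of probability at most $Ae^{-s^2}$, the conclusions of Lemma 5 for $\mathcal F$ imply

$$r(\mathcal F')\le r(\mathcal F)+C\varepsilon\log m.$$

*Proof.* Let $\bar\varphi$ be $\varphi$ clipped to $[-1,1]$. Write $M$ and $M'$ for the decompositions of $\mathcal F$ and $\mathcal F'$.

**A union bound.** Let $V$ be the disjoint union, over levels $k$, of the sets of functions $\pm v_k$ arising from $\mathcal F$. Denote the level of $v\in V$ by $k(v)$. For a finite, possibly empty, sequence $\omega$ in $V$, let $y_\omega$ be the sum of its terms. Define its cost by $|\omega|=\sum_{v\in\omega}2^{k(v)}$, counting multiplicity. Lemma 4(1) gives

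$$\sum_{v\in V}e^{-4\cdot2^{k(v)}}\le\sum_{k\ge1}e^{-2^k}\le\tfrac12,\qquad\text{so}\qquad\sum_\omega e^{-4|\omega|}\le2.$$

For every level $j$, every value $(h,a)$ of $(f_j,a_j)$ arising from $\mathcal F'$, and every $\omega$, set

$$B=\{z:|\bar\varphi(z,ay_\omega(z))-h(z)|>2a/3\}.$$

Apply Lemma 2 to $B$ with $t=4|\omega|+5\cdot2^j$. By (3.2), outside an event of probability at most $4Ae^{-4s^2}\le Ae^{-s^2}$, all these sets satisfy

$$\hat P(B)\le2\pi(B)+4|\omega|/m+5\beta_j. \tag{4.1}$$

Fix a sample for which (4.1) and the conclusions of Lemma 5 for $\mathcal F$ hold.

**Removing the old remainder.** Write $f\in\mathcal F'$ as $f=\varphi(\cdot,\sum_ic_if^i)$, with $f^i\in\mathcal F$ and $\sum_i|c_i|\le1$. Put

$$y=\sum_ic_iMf^i,\qquad \tilde f=\bar\varphi(\cdot,y).$$

Since $|f|\le1$, we have $|f-\tilde f|\le\sum_i|c_i|\,|f^i-Mf^i|$. By (3.4),

$$\hat P|f-\tilde f|\le r(\mathcal F),\qquad \pi|f-\tilde f|\le C\varepsilon. \tag{4.2}$$

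By Lemma 4(2), we can also write $y=\sum_{v\in V}\alpha_vv$ with $\alpha_v\ge0$ and $\sum_v\alpha_v\beta_{k(v)}\le C\varepsilon$.

**Rounding the coefficients.** Fix a level $j$, and let $(h,a)=(f_j,a_j)$ be the pair assigned to $f$ in $\mathcal F'$. Draw independent variables $N_v\sim\operatorname{Poisson}(\alpha_v/a)$, and let $\omega$ contain $N_v$ copies of $v$.

The measure $\mu=\pi+\hat P$ satisfies $\mu v^2\le8\beta_{k(v)}$. Taking expectations over the $N_v$ alone,

$$\mathbb E\,\frac{\mu(ay_\omega-y)^2}{a^2}=\frac1a\sum_v\alpha_v\,\mu v^2\le\frac{C\varepsilon}a,\qquad \mathbb E\,\frac{|\omega|}m=\frac1a\sum_v\alpha_v\beta_{k(v)}\le\frac{C\varepsilon}a.$$

By Chebyshev's inequality, some $\omega$ satisfies

$$\mu(E)+|\omega|/m\le C\varepsilon/a,\qquad E=\{|ay_\omega-y|>a/3\}.$$

This choice may depend on the sample, because (4.1) holds for every $\omega$.

The corresponding set $B$ obeys

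$$\{|\tilde f-h|>a\}\subset B\cup E,\qquad B\subset\{|\tilde f-h|>a/3\}\cup E.$$

Lemma 4(2) and (4.2) give

$$\pi(|\tilde f-h|>a/3)\le\pi(|f-h|>a/6)+\pi(|f-\tilde f|>a/6)\le36\beta_j+C\varepsilon/a.$$

Since $\beta_j\le C\varepsilon/a$, substitution into (4.1) yields

$$\hat P(|\tilde f-f_j|>a_j)\le C\varepsilon/a_j. \tag{4.3}$$

**Summing over levels.** Apply (3.3) to the decomposition of $f$ in $\mathcal F'$, with $\tilde f$ in the role of $h$. There are at most $\log_2m$ levels, so (4.3) gives $\hat P|\tilde f-M'f|\le C\varepsilon\log m$. Adding the first inequality in (4.2) proves the lemma. ∎

### 4.2 Size-independent bounds

**Theorem 3.** Let Assumptions 1 and 3 hold, and set $S^2=R^2+\log(2(L+1)A/\delta)$. With probability at least $1-\delta$,

$$\Delta(\mathcal F_L)\le C\big(1+L\log(e+m)\big)\frac S{\sqrt m}+C\frac{S^2}m.$$

*Proof.* The case $J\le j_0$ is handled as in Theorem 1. Otherwise, apply Lemma 5 to all $L+1$ classes, Lemma 6 to $\mathcal F_0$, and Lemma 7 to each consecutive pair. The total failure probability is at most $2(L+1)Ae^{-s^2}\le\delta$.

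The proof of Theorem 1 gives $r(\mathcal F_0)\le C\varepsilon$. Lemma 7 then gives $r(\mathcal F_L)\le C(1+L\log m)\varepsilon$, and (3.5) finishes the proof. ∎

**Theorem 4.** Let the chain and $A$ be as in Lemma 1(1), and let $\varphi$ be a contraction. For every $D\ge1$, with probability at least $1-\delta$,

$$\Delta(\varphi\circ\mathcal N_D)\le C\big(1+(D-1)\log(e+\gamma n)\big)\sqrt{\frac{D+\log(A/\delta)}{\gamma n}}.$$

For a sequence as in Lemma 1(2), the same bound holds with $A=2$ and with $\gamma n$ replaced by $c'n/\log^2n$.

*Proof.* Put $\sigma_D=\varphi$ and $\mathcal F_\ell=\sigma_{\ell+1}\circ\mathcal N_{\ell+1}$ for $0\le\ell\le D-1$. Then $\mathcal F_\ell=\sigma_{\ell+1}\circ\operatorname{aconv}\mathcal F_{\ell-1}$ for $\ell\ge1$. By Lemma 3, $\mathcal F_0$ has $\sqrt2$-sketches.

We bound the widths by the argument of Golowich, Rakhlin and Shamir [7]. For points $z_1,\dots,z_k$, independent random signs $\zeta_i$, and $u>0$, define

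$$\Phi(\mathcal F)=\mathbb E\exp\Big(u\sup_{f\in\mathcal F}\sum_i\zeta_if(z_i)\Big).$$

The contraction inequality [11, (4.20)] says that composing with a contraction does not increase $\Phi$. Symmetry of the signs gives $\Phi(\operatorname{aconv}\mathcal F)\le2\Phi(\mathcal F)$. The bounded differences inequality gives $\Phi(\mathcal N_1)\le\exp(u\sqrt k+u^2k/2)$. Applying Jensen's inequality and optimizing over $u$, we obtain

$$\mathbb E\sup_{f\in\mathcal F_\ell}\frac1{\sqrt k}\sum_i\zeta_if(z_i)\le1+\sqrt{2D\log2}.$$

Draw the $z_i$ independently from $\pi$ and let $k\to\infty$. On each finite subclass, the central limit theorem and uniform integrability give convergence to the Gaussian expectation. Hence $G(\mathcal F_\ell)\le1+\sqrt{2D\log2}$.

Now apply Theorem 3 with $L=D-1$ and $R=2+\sqrt{2D}$. The term $S^2/m$ is absorbed because $\Delta\le2$. ∎

## 5. Conclusions

Dimension-free generalization bounds for norm-bounded predictors do not require mixing in total variation. A scalar Bernstein inequality suffices, and a spectral gap provides one with effective sample size of order $\gamma n$. For linear and kernel predictors with bounded features, the resulting uniform convergence rate is optimal up to a constant. For networks of any fixed depth, it is within one logarithmic factor of $1/\sqrt{\gamma n}$.

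Three questions remain. (1) For $D\ge2$, we do not know whether the factor $D\log(\gamma n)$ over the independent-data bound is necessary. (2) We do not know whether $\Lambda$ in Theorem 2 can be replaced by $(\pi\|x\|^2)^{1/2}$, which would also remove the logarithm from the localized bound. (3) The proofs require exponential concentration and do not cover polynomially decaying strong mixing coefficients.
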